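# Partial Incentives Save Only a Constant Factor in Undirected Networks with Known Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the threshold model of influence, a vertex of a graph becomes active once enough of its neighbors are active. To activate the whole network one can buy a set of seeds, paying each its full threshold, or hand out partial incentives that only lower thresholds. For worst-case thresholds the second method can be cheaper by a factor linear in the number of vertices. We prove that if the thresholds are independent, uniformly random and known to the optimizer, then on *every* undirected, unweighted graph the two expected optimal costs differ by at most an absolute constant factor. Both have order $\sum_v d(v)\gamma(v)$, where $d(v)$ is the degree of $v$ and $\gamma(v)$ is the probability that the first vertex revisited by a random walk from $v$ is $v$ itself. The proof gives a polynomial time algorithm. For such thresholds it is a constant-factor approximation, in expectation, for Weighted Target Set Selection with costs equal to thresholds or degrees, and for Target Set Selection on regular graphs. Knowledge of the thresholds is necessary: adaptive seeding policies that only observe cascades can lose an unbounded factor.

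**Keywords:** Social Networks; Target Set Selection; Partial Incentives; Random Thresholds

## 1 Introduction

A company that wants a product to spread by word of mouth can give it away to a few people or offer discounts to many. Cordasco, Gargano, Rescigno and Vaccaro [7] turned these two options into optimization problems and set out to measure how much the second one saves. They found a network on which the saving is enormous. In their experiments with random thresholds it was usually modest.

We show that, for random thresholds, no network structure can make the expected costs differ by more than a constant factor. We first fix the model, then review earlier work and state our results.

### 1.1 The Model

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, none of them isolated. We write $\Gamma(v)$ for the neighborhood of $v$ and $d(v)$ for its degree. For $X\subseteq V$, put $d_X(v)=|\Gamma(v)\cap X|$ and $\mathrm{vol}(X)=\sum_{v\in X}d(v)$.

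Each vertex has a threshold $t(v)\in\{1,\dots,d(v)\}$. Initially a set $S$ of *seeds* is active. In each round, every vertex $v$ with at least $t(v)$ active neighbors becomes active and stays so. If all vertices are eventually active, $S$ is a *target set*.

> **Weighted Target Set Selection (WTSS).**
> **Instance:** A graph $G$, thresholds $t$ and vertex costs $c$.
> **Problem:** Minimize $\sum_{v\in S}c(v)$ over all target sets $S$.

The case of unit costs is **Target Set Selection (TSS)**.

A vector of *partial incentives* $s:V\to\{0,1,2,\dots\}$ replaces each threshold by $t(v)-s(v)$, and the process starts from the vertices with $s(v)\ge t(v)$. If all vertices are eventually active, $s$ is a *target vector*.

> **Targeting with Partial Incentives (TPI).**
> **Instance:** A graph $G$ and thresholds $t$.
> **Problem:** Minimize $\sum_v s(v)$ over all target vectors $s$.

Let $\mathrm{OPT}_P$ be the optimum of TPI, and let $\mathrm{OPT}_W$ be the optimum of WTSS with $c=t$. A seed is an incentive equal to the threshold, so every target set $S$ satisfies

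$$\mathrm{OPT}_P\le \mathrm{OPT}_W\le \mathrm{vol}(S). \tag{1}$$

**Example 1** ([7]). In a complete graph, give two vertices threshold $n-1$ and all others threshold $1$. Then $\mathrm{OPT}_P=2$, whereas $\mathrm{OPT}_W=n-1$.

By *random thresholds* we mean that the $t(v)$ are independent and $t(v)$ is uniform in $\{1,\dots,d(v)\}$. The graph is arbitrary, and the thresholds, once drawn, are part of the input. This is the first experimental setting described in [7]. There, the ratio between the costs found by the WTSS and TPI heuristics lies between $1.2$ and $4$ on seventeen of eighteen real networks [7, Table 2].

### 1.2 Related Works

Kempe, Kleinberg and Tardos [13] studied influence maximization with uniformly random thresholds, and Demaine et al. [8] added partial incentives to that model. In both works the optimizer does not know the thresholds. Golovin and Krause [11] and Tang et al. [18] let the optimizer observe each cascade before choosing the next seed. They obtain polylogarithmic guarantees against the best policy with the same limited information.

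With known worst-case thresholds, TSS is hard to approximate within $2^{\log^{1-\epsilon}n}$ [5], and within $n^{1/2-\epsilon}$ under a planted dense subgraph conjecture [4]. Cordasco et al. [7] transferred the first bound to WTSS and TPI. Extending [2], they also gave algorithms of cost at most $\sum_v \frac{c(v)t(v)}{d(v)+1}$ and $\sum_v\frac{t(v)(t(v)+1)}{2(d(v)+1)}$, respectively. For random thresholds and $c=t$, both guarantees have expectation $\Theta(|E|)$. Further work on TPI, also called least-cost influence, treats special graphs, special thresholds and general bounds [6, 9, 10, 12]. We know of no earlier constant bound on $\mathbb E\,\mathrm{OPT}_W/\mathbb E\,\mathrm{OPT}_P$ for general graphs.

Our proofs draw on several known ideas. The algorithm was suggested by the burning bijection between sandpiles and spanning trees [17], and by the martingale behavior of an inverse Laplacian under random deletion and contraction of edges [14]. It keeps a matrix positive definite, in the spirit of the barrier method [3]. Its potential function resembles those in pathwise proofs of Doob's inequality [1]. The lower bound uses a standard edge count [2, 6], the live-edge representation of [13], and a second moment argument of the kind used for intersections of random walks [16]. Section 2 uses a step-by-step form of the fact that a seed activates, in expectation, at most its degree many other vertices [15].

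### 1.3 Our Results

Our main result (Theorem 4) is a deterministic polynomial time algorithm that always returns a target set $S$ and that, on every graph with random thresholds, satisfies

$$\mathbb E\,\mathrm{OPT}_W\le\mathbb E\,\mathrm{vol}(S)\le 1500\;\mathbb E\,\mathrm{OPT}_P .$$

In Section 2 we show that such an algorithm has to look at the thresholds of inactive vertices. Policies that only observe cascades can lose an unbounded factor, even against a fixed vector of incentives.

In Section 3 we present the algorithm. We bound the probability that it seeds any given vertex, which bounds its expected cost for any fixed vertex costs.

In Section 4 we prove a matching lower bound for partial incentives. For random thresholds we obtain the following consequences.

1. The algorithm is a constant-factor approximation in expectation for WTSS with $t\le c\le d$, and for TSS on regular graphs.
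2. Both expected optima are $\Theta(\sum_v d(v)\gamma(v))$, with $\gamma$ as in the abstract.
3. The algorithm has $\mathbb E\,\mathrm{vol}(S)\le7\sum_v\sqrt{d(v)}$ and $\mathbb E|S|\le 7\sum_v 1/\sqrt{d(v)}$. Complete graphs show that both bounds are tight up to the constant.
4. For bounded degree and growing girth, the ratio of the expected optima is at most $2+o(1)$.

Approximation in expectation refers to a ratio of expectations. We have not optimized the constants. Whether a constant approximation ratio is possible for arbitrary vertex costs, including unit costs on irregular graphs, remains open.

## 2 Limits of Blind Seeding

A *blind policy* knows $G$ but not $t$. It repeatedly seeds an inactive vertex and waits for the cascade to stop, until all vertices are active. It may use random choices, and it may even learn the threshold of every vertex that is already active.

**Theorem 1.** *For every integer $k\ge4$ there is a sequence of graphs with $n\to\infty$ for which the following holds under random thresholds.*

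1. *A fixed vector of cost at most $2n$ is a target vector with probability $1-o(1)$, and $\mathbb E\,\mathrm{OPT}_P\le(2+o(1))n$.*
2. *For large $n$, the seed set $S$ of every blind policy satisfies*
$$2\,\mathbb E\sum_{v\in S}t(v)\ \ge\ \mathbb E\,\mathrm{vol}(S)\ \ge\ \frac{\ln k-3}{52}\,n .$$

**Proof.** Take $H$ *hubs*. For every set of $k$ hubs, add a *member* adjacent to exactly those hubs. Then $n=\binom Hk+H$, and each hub has degree $D=\binom{H-1}{k-1}$. We fix $k$ and let $H\to\infty$, so $|E|=O(n)$ and $\sum_v d(v)^2=o(n^2)$.

For a set $X$ of $xH$ hubs, let $Y(X)$ be the set of members $y$ with $t(y)>k-d_X(y)$. Each member lies in $Y(X)$ independently, with probability $d_X(y)/k$. Since $D=\Omega(H^3)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,

$$|Y(X)|=(x\pm o(1))n,\qquad d_{Y(X)}(v)=\Big(x+\frac{1-x}{k}\pm o(1)\Big)D \tag{2}$$

for all $X$ and all $v\in X$ simultaneously.

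*Part 1.* Give each hub the incentive $\lceil 2D/k\rceil$, at total cost at most $2n$. Suppose that (2) holds and that the process stops with a nonempty set $X$ of $xH$ inactive hubs. Each of them then has threshold above $(1-x+1/k-o(1))D$. This is impossible for $x<1/(2k)$. For $x\ge 1/(2k)$ it contradicts the uniform convergence of the empirical distribution of the values $t(v)/D$ over the hubs, except with probability $o(1)$. Once all hubs are active, so are all members. The bound on the expectation follows because $\mathrm{OPT}_P=O(n)$ always.

*Part 2.* When a vertex $v$ is seeded, its threshold is conditionally uniform on an interval ending at $d(v)$. This gives the first inequality.

For the second, we reveal the cascades one test at a time. Let $U$ be the set of vertices not yet known to be active. For $v\in U$, let $lo(v)$ be the least value that $t(v)$ may still have, and put $q(v)=|\Gamma(v)\setminus U|-lo(v)+1$. Given the past, $t(v)$ is uniform on $\rho=d_U(v)+q(v)$ values.

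While some $v\in U$ has $q(v)\ge1$, we test whether $t(v)=lo(v)$. If so, we remove $v$ from $U$; otherwise we increase $lo(v)$. When all $q(v)$ vanish, the cascade has stopped and the policy picks a seed.

Let $Z=|U|-\sum_{v\in U}q(v)$. A test at $v$ changes $Z$ by $q(v)-1-d_U(v)$ with probability $1/\rho$, and by $1$ otherwise. The expected change is $2(q(v)-1)/\rho\ge0$. When a seed $v$ is picked we have $Z=|U|$, and $Z$ drops by $d_U(v)+1$. The squares of all changes sum to $O(\sum_v d(v)^2)=o(n^2)$.

Put $\varepsilon=k^{-1/2}$. Let $\varphi(Z)=\ln(Z+\varepsilon n)$ for $Z\ge0$, continued by its tangent line for $Z<0$. Then $\varphi$ is increasing and $|\varphi''|\le(\varepsilon n)^{-2}$.

Stop when $U=\emptyset$, or as soon as at least $\varepsilon n/2$ members have been seeded. In the first case $Z=0$. In the second, $\varphi(Z)-\varphi(0)\le\sqrt k\le2\,\mathrm{vol}(S)/n$. Initially $Z=n$, so Taylor's formula gives

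$$\tfrac12\ln k\le\varphi(n)-\varphi(0)\le\frac{2\,\mathbb E\,\mathrm{vol}(S)}n+\mathbb E\sum_{v}\frac{d_U(v)+1}{|U|+\varepsilon n}+o(1). \tag{3}$$

The sum is over the seeds picked up to the stopping time, and $U$ is taken just before each pick.

This sum is $O(1)$ for fixed $k$, so the failure of (2) contributes $o(1)$. Assume (2), and let $X$ be the set of $xH$ inactive hubs at a pick. The inactive members are the unseeded vertices of $Y(X)$. Hence $|U|+\varepsilon n\ge(x+\varepsilon)n/3$.

Call the seed $v$ *ordinary* if $d_U(v)+1\le8(x+\varepsilon)d(v)$. Ordinary seeds contribute at most $24\,\mathrm{vol}(S)/n$ to the sum, and by (2) every seeded hub is ordinary.

Split the picks into at most $k$ consecutive phases, within each of which $x+\varepsilon$ varies by a factor of at most $2$. Suppose a phase begins with a set $X_0$ of $x_0H$ inactive hubs. A non-ordinary member seeded in that phase has at least $3(x_0+\varepsilon)k$ neighbors in $X_0$. For a uniformly chosen member $y$ we have $\mathbb E\, e^{d_{X_0}(y)}\le e^{2x_0k}$, so there are at most $e^{-3\sqrt k}n$ such members. All non-ordinary seeds therefore contribute at most $k(k+1)\sqrt k\,e^{-3\sqrt k}<1$.

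Thus (3) gives $\frac12\ln k\le 26\,\mathbb E\,\mathrm{vol}(S)/n+1+o(1)$. ∎

## 3 An Algorithm for Weighted Target Set Selection

Suppose that we seed $v$ whenever $t(v)$ is one of its $r$ largest possible values. This costs at most $r$ in expectation. If $v$ is not seeded, its threshold is at most $d(v)-r$, an advantage that lasts for the rest of the process. Our algorithm chooses these numbers $r$ adaptively.

It keeps a set $U$ of undecided vertices. For each $v\in U$ it keeps an interval $[lo(v),hi(v)]$ containing $t(v)$ and an integer *allowance* $\sigma(v)$. Write

$$\rho(v)=hi(v)-lo(v)+1,\qquad r(v)=d(v)-hi(v).$$

In each iteration it raises an allowance (Case 1), advances the cascade by testing the lowest value of an interval (Case 2), or looks for a seed by testing the highest value (Case 3).

The allowances are governed by a matrix. Let $A$ be the adjacency matrix of $G$ and $A_U$ its restriction to $U$, and put

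$$N=\mathrm{diag}(\rho+\sigma)-A_U .$$

Let $N_v$ be $N$ without the row and column of $v$, and let $b_v$ be the indicator vector of $\Gamma(v)$ in $U\setminus\{v\}$. Define

$$\mu(v)=b_v^{\top}N_v^{-1}b_v,\qquad z(v)=\tfrac32\,(1+\mu(v)),$$

with $\mu(v)=0$ if $U=\{v\}$.

The initial allowances depend on a vector $\kappa\in[1,n]^V$, chosen without looking at $t$. With $L=\mathrm{diag}(d)-A$ the Laplacian, set

$$R_\kappa=(L+\mathrm{diag}\,\kappa)^{-1},\qquad \ell_\kappa(v)=(AR_\kappa A)(v,v).$$

Since $R_\kappa\preceq(\mathrm{diag}\,\kappa)^{-1}$ in the positive semidefinite order,

$$0\le\ell_\kappa(v)\le\sum_{u\in\Gamma(v)}\frac1{\kappa(u)}. \tag{4}$$

```
Algorithm SEED(G, t, κ)
Input:  a graph G, thresholds t, and a vector κ in [1,n]^V.
Output: a target set S.

S = ∅;  U = V
foreach v in V:
    lo(v) = 1;  hi(v) = d(v);  σ(v) = ⌈ 3(κ(v) + ℓ_κ(v))/2 ⌉
while U ≠ ∅:
    if some v in U has σ(v) + 1 ≤ z(v):              // Case 1
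        σ(v) = σ(v) + 1
    else if some v in U has |Γ(v) \ U| ≥ lo(v):      // Case 2
        if t(v) = lo(v):  U = U \ {v}
        else:             lo(v) = lo(v) + 1
    else:                                            // Case 3
        v = a vertex of U maximizing σ(v) − r(v)
        if t(v) = hi(v):  S = S ∪ {v};  U = U \ {v}
        else:             hi(v) = hi(v) − 1
```

Ties are broken by a fixed order of $V$. We call an iteration of Case 2 or Case 3 a *test at $v$*.

**Example 2.** Take a triangle with thresholds $1,2,2$ and $\kappa\equiv1$. All allowances equal $4$, and Case 1 never occurs. The algorithm runs as follows and returns $S=\{v_2\}$.

| Iteration | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Vertex | $v_1$ | $v_2$ | $v_1$ | $v_3$ | $v_3$ |
| Case | 3 | 3 | 2 | 2 | 2 |
| Answer | no | yes | yes | no | yes |

We first prove correctness and then bound the cost. A test is made only when Case 1 does not apply, so at every test

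$$\sigma(u)>\frac{1+3\mu(u)}2\qquad\text{for all }u\in U. \tag{5}$$

**Lemma 1.** *The matrix $N$ is always positive definite. The vertex chosen in Case 3 has $r(v)\le\sigma(v)-1$. Consequently $r\le\sigma$ on $U$ at all times.*

**Proof.** Initially $N=L+\mathrm{diag}\,\sigma$ is positive definite. Raising a diagonal entry preserves this property, and so does deleting a vertex. A negative test at $v$ lowers $N(v,v)$ by one and leaves $N_v$ unchanged. The Schur complement of $N_v$ becomes $\rho(v)-1+\sigma(v)-\mu(v)$, which is positive by (5).

In Case 3 every $u\in U$ has $lo(u)-1\ge d(u)-d_U(u)$, that is, $\rho(u)\le d_U(u)-r(u)$. Hence

$$0<\mathbf 1^{\top}N\mathbf 1=\sum_{u\in U}\big(\rho(u)+\sigma(u)-d_U(u)\big)\le\sum_{u\in U}\big(\sigma(u)-r(u)\big).$$

The largest term of the last sum is therefore a positive integer. Finally, $r$ increases only in Case 3. ∎

**Theorem 2.** *For every graph and all thresholds, SEED returns a target set in polynomial time.*

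**Proof.** A vertex leaves $U$ either as a seed or with at least $t(v)$ neighbors outside $U$. By induction, $S$ activates every vertex outside $U$.

There are at most $d(v)$ tests at $v$. To count the iterations of Case 1, note that $lo(u)-1\le|\Gamma(u)\setminus U|$ at all times. With $r\le\sigma$, this gives $N(u,u)\ge d_U(u)$. If we replace $N(v,v)$ by $d_U(v)$, the matrix remains diagonally dominant and so is positive semidefinite. Its Schur complement shows that $\mu(v)\le d_U(v)$.

Thus $z(v)\le3n/2$, and Case 1 occurs at most $3n/2$ times per vertex. The entries of $N$ are integers of size $O(n)$, so each iteration takes polynomial time. ∎

For the rest of this section the thresholds are random. The algorithm accesses them only through tests. Given the past, the thresholds of the vertices in $U$ are therefore independent and uniform on their intervals, and a test at $y$ is positive with probability $1/\rho(y)$.

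A negative test can increase $z(v)$ at other vertices and force their allowances up. The key lemma shows that positive tests make up for this, even in the second moment.

**Lemma 2.** *Let $v$ and $y$ be distinct vertices of $U$, and let $z'(v)$ be the value of $z(v)$ after a test at $y$. Given the past, $\mathbb E\,z'(v)^2\le z(v)^2$.*

**Proof.** Let $F$ be the inverse of the restriction of $N$ to $U\setminus\{v,y\}$. Restrict $b_v$ and $b_y$ to that set, and put

$$\alpha=b_v^{\top}Fb_v,\qquad\beta=b_y^{\top}Fb_y,\qquad h=A(v,y)+b_v^{\top}Fb_y .$$

Block inversion of $N_v$ gives

$$\mu(v)=\alpha+\frac{h^2}{\rho(y)+\sigma(y)-\beta}. \tag{6}$$

The same identity with $v$ and $y$ exchanged shows that $\mu(y)\ge\beta$. Two applications of the Cauchy–Schwarz inequality give

$$h^2\le\big(1+\sqrt{\alpha\beta}\big)^2\le(1+\alpha)(1+\beta).$$

Set $\eta=h^2/(1+\alpha)$, $g=\sigma(y)-\beta$ and $\rho=\rho(y)$. By (5), we have $0\le\eta\le1+\beta<2g$.

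With $z_0=\frac32(1+\alpha)$, equation (6) reads $z(v)=z_0\big(1+\frac{\eta}{\rho+g}\big)$. A positive test removes $y$ and gives $z'(v)=z_0$. A negative test replaces $\rho$ by $\rho-1$. Define

$$f(x)=x\left[\Big(1+\frac\eta{x+g}\Big)^2-1\right].$$

Then

$$z(v)^2=z_0^2\Big(1+\frac{f(\rho)}\rho\Big),\qquad \mathbb E\,z'(v)^2=z_0^2\Big(1+\frac{f(\rho-1)}\rho\Big).$$

It remains to see that $f$ is nondecreasing for $x\ge0$. Indeed,

$$f'(x)=\frac{2\eta g}{(x+g)^2}+\frac{\eta^2(g-x)}{(x+g)^3}\ \ge\ \frac{\eta(2g-\eta)}{(x+g)^2}\ \ge\ 0 .\qquad∎$$

**Theorem 3.** *For every graph with random thresholds, every $\kappa\in[1,n]^V$ and every vertex $v$, the output of SEED satisfies*

$$\Pr[v\in S]\le\frac{3\kappa(v)+3\ell_\kappa(v)+1}{d(v)} .$$

**Proof.** Fix $v$. While $v\in U$, let $w=\sigma(v)+z(v)^2/\sigma(v)-r(v)$. Define

$$\Psi=\begin{cases}w/\rho(v)&\text{if }v\in U,\\ 1&\text{if }v\in S,\\ 0&\text{otherwise.}\end{cases}$$

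By Lemma 1, $w\ge0$ always, and $w\ge1$ when $v$ is chosen in Case 3. We claim that no iteration increases $\Psi$ in conditional expectation. Once $v$ has left $U$, the value of $\Psi$ is constant. Before that, there are five possibilities.

- *Case 1 at another vertex.* The matrix $N_v$ increases in the semidefinite order, so $z(v)$ does not increase.
- *Case 1 at $v$.* The value $z(v)$ is unchanged, and $w$ changes by $1-\frac{z(v)^2}{\sigma(v)(\sigma(v)+1)}\le0$.
- *A test at another vertex.* Only $z(v)$ can change, and Lemma 2 applies.
- *Case 2 at $v$.* Write $\rho=\rho(v)$. If $\rho>1$, the new expectation is $\frac{\rho-1}\rho\cdot\frac w{\rho-1}=\frac w\rho$. If $\rho=1$, the new value is $0\le w$.
- *Case 3 at $v$.* If $\rho>1$, the new expectation is $\frac1\rho+\frac{\rho-1}\rho\cdot\frac{w-1}{\rho-1}=\frac w\rho$. If $\rho=1$, the new value is $1\le w$.

The number of iterations is bounded, and at the end $\Psi$ is the indicator of $v\in S$. Hence $\Pr[v\in S]$ is at most the initial value of $\Psi$.

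Initially $N\succeq R_\kappa^{-1}$. Regarding $b_v$ as a vector on $V$, we get

$$\mu(v)=\max_{x:\,x(v)=0}\big(2b_v^{\top}x-x^{\top}Nx\big)\le\max_x\big(2b_v^{\top}x-x^{\top}R_\kappa^{-1}x\big)=\ell_\kappa(v).$$

Thus $z(v)\le\frac32(\kappa(v)+\ell_\kappa(v))\le\sigma(v)$. So initially $w\le\sigma(v)+z(v)\le3\kappa(v)+3\ell_\kappa(v)+1$ and $\rho(v)=d(v)$. ∎

We now choose $\kappa$. Let

$$\Phi(\kappa)=\sum_v\big(\kappa(v)+\ell_\kappa(v)\big).$$

Matrix inversion is convex on positive definite matrices, so $\Phi$ is convex. Its partial derivatives on $[1,n]^V$ are at most $n^2$ in absolute value. We can therefore minimize it over this box, within additive error $1$, in polynomial time. For the resulting vector, Theorem 3 gives

$$\mathbb E\,\mathrm{vol}(S)\le3\min_\kappa\Phi(\kappa)+3+n. \tag{7}$$

## 4 The Cost of Partial Incentives

We show that partial incentives cannot improve on (7) by more than a constant factor. The lower bound comes from an edge count on a suitable random set of vertices.

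**Lemma 3.** *For all thresholds and every $B\subseteq V$,*

$$\mathrm{OPT}_P\ge\sum_{v\in B}\Big(t(v)-d(v)+\frac{d_B(v)}2\Big).$$

*In particular, $\mathbb E\,\mathrm{OPT}_P\ge n/2$ for random thresholds.*

**Proof.** Under a target vector $s$, each vertex $v$ has at least $t(v)-s(v)$ neighbors that are active strictly before it. Sum over $v\in B$. Each edge with an end in $B$ is counted at most once, and there are $\sum_{v\in B}(d(v)-d_B(v)/2)$ such edges. For the last claim take $B=V$. ∎

By (4), the continuous map $\kappa\mapsto1+\ell_\kappa$ sends $[1,n]^V$ to itself. Brouwer's theorem gives a vector with

$$\kappa(v)=1+\ell_\kappa(v)\qquad\text{for all }v. \tag{8}$$

We use this vector only in the analysis, and keep it fixed through Section 4.1. Write $R=R_\kappa$, $\ell=\ell_\kappa$, and

$$K=\sum_v\kappa(v),\qquad T=\sum_v\ell(v)=K-n,\qquad p(v)=\frac1{d(v)+\kappa(v)} .$$

The *killed walk* moves from a vertex $v$ to each neighbor with probability $p(v)$, and dies with the remaining probability $\kappa(v)p(v)$. Let $\pi(v)$ be the probability that the killed walk started at $v$ visits some vertex twice. Put

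$$Q=\sum_v\kappa(v)\pi(v).$$

**Lemma 4.** *For random thresholds, $\mathbb E\,\mathrm{OPT}_P\ge Q^2/(2K)$.*

**Proof.** Generate the thresholds as $t(v)=d(v)-\lfloor d(v)\theta_v\rfloor$, with independent $\theta_v$ uniform in $[0,1)$. Consider the sets $X$ such that

$$\theta_u<p(u)\,d_X(u) \tag{9}$$

for all $u\in X$. They are closed under union. Let $B$ be the largest one. It is obtained from $V$ by repeatedly deleting vertices that violate (9).

We first show that $\Pr[v\in B]=\pi(v)$, using the live-edge theorem [13, Claim 2.6]. Suppose that each vertex has nonnegative incoming weights of sum at most $1$, and becomes active when the weight from active vertices reaches an independent uniform threshold in $[0,1]$. Alternatively, let each vertex independently point to at most one in-neighbor, with probabilities equal to the weights. The theorem says that the final active set has the same law as the set of vertices whose pointers lead to an initially active vertex.

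Our deletion process is of this form. The threshold of $u$ is $1-\theta_u$, each neighbor has weight $p(u)$, and one extra, initially active vertex has weight $\kappa(u)p(u)$. The pointer path from $v$ avoids the extra vertex exactly when it repeats a vertex. Until its first repetition, it is distributed as the killed walk. So $\Pr[v\in B]=\pi(v)$.

Now let $B^v$ be the largest set containing $v$ in which all vertices other than $v$ satisfy (9). It does not depend on $\theta_v$, and it contains $B$. Put $D_v=d_{B^v}(v)$. Then $v\in B$ if and only if $\theta_v<p(v)D_v$, and in that case $B=B^v$. In particular, $\pi(v)=\mathbb E[p(v)D_v]$.

Condition on all $\theta_u$ with $u\ne v$. Since $t(v)-d(v)\ge-d(v)\theta_v$, the expected contribution of $v$ to the sum in Lemma 3 is at least

$$\int_0^{p(v)D_v}\Big(\frac{D_v}2-d(v)\theta\Big)\,d\theta=\frac{\kappa(v)}2\,\big(p(v)D_v\big)^2 .$$

The inequalities of Jensen and Cauchy–Schwarz now give

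$$\mathbb E\,\mathrm{OPT}_P\ge\frac12\sum_v\kappa(v)\pi(v)^2\ge\frac{Q^2}{2K}.\qquad∎$$

**Lemma 5.** *$Q\ge T^2/(11K)$.*

**Proof.** Let $J$ be the number of pairs of distinct times at which the killed walk is at the same vertex. Let $\nu=\sum_v\kappa(v)\mathbb E_v$, where $\mathbb E_v$ is expectation for the walk started at $v$. By Cauchy–Schwarz,

$$Q=\nu(\mathbf 1_{J>0})\ge\nu(J)^2/\nu(J^2).$$

Put $P=\mathrm{diag}\,p$ and $W=A+ARA$. We have $R=P+PAP+PAPAP+\cdots$. Thus $R(x,y)$ sums, over all walks from $x$ to $y$, the product of $p$ along the walk, including its ends. Likewise $W(x,y)$ sums, over walks of positive length, the product of $p$ over the interior positions. Moreover,

$$R\kappa=\mathbf 1,\qquad WP=AR,\qquad R=P+PWP .$$

The matrix $ARA$ is positive semidefinite, so (8) gives

$$W(x,y)^2\le\Big(1+\sqrt{\ell(x)\ell(y)}\Big)^2\le\kappa(x)\kappa(y). \tag{10}$$

For $j\ge2$, count the increasing $j$-tuples of times at which the walk is at $x_1,\dots,x_j$. Since $\sum_v\kappa(v)R(v,x_1)=1$, the value of $\nu$ on this count is

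$$W(x_1,x_2)\,p(x_2)\,W(x_2,x_3)\cdots p(x_{j-1})\,W(x_{j-1},x_j).$$

In particular $\nu(J)=\sum_xW(x,x)=T$.

Two different pairs counted by $J$ either share a time, giving the pattern $xxx$, or give one of the patterns $xxyy$, $xyyx$, $xyxy$, where $x=y$ is allowed. Let $T_1,\dots,T_4$ be the values of $\nu$ on the numbers of these four patterns. Each occurrence of $xxx$ contains three pairs of pairs, so

$$\nu(J^2)=T+2\,(3T_1+T_2+T_3+T_4).$$

Using $\ell\le\kappa$ and $\mathrm{diag}\,\kappa\preceq R^{-1}$, we obtain

$$\begin{aligned}
T_1&=\sum_xp(x)\ell(x)^2\le T,\\
T_1+T_2&=\sum_{x,y}\ell(x)R(x,y)\ell(y)\le\sum_x\ell(x)\,(R\kappa)(x)=T,\\
T_3&=\sum_{x,y}(AR)(x,y)^2\,\ell(y)\le\mathrm{tr}\big(AR\,(\mathrm{diag}\,\kappa)\,RA\big)\le\mathrm{tr}(ARA)=T .
\end{aligned}$$

Finally, by (10),

$$T_4=\sum_{x,y}p(x)p(y)W(x,y)^3\le\sum_xp(x)\kappa(x)\,(AR\kappa)(x)=\sum_xp(x)\kappa(x)d(x)\le K .$$

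Hence $\nu(J^2)\le9T+2K\le11K$. ∎

**Theorem 4.** *There is a deterministic polynomial time algorithm that always returns a target set $S$ and that, on every graph with random thresholds, satisfies*

$$\mathbb E\,\mathrm{OPT}_P\le\mathbb E\,\mathrm{OPT}_W\le\mathbb E\,\mathrm{vol}(S)\le1500\;\mathbb E\,\mathrm{OPT}_P .$$

**Proof.** Run SEED with the approximate minimizer of $\Phi$ from Section 3. At the fixed point (8), $\Phi$ has value $2K-n$. Since $n\ge2$, inequality (7) gives

$$\mathbb E\,\mathrm{vol}(S)\le6K. \tag{11}$$

By Lemmas 4 and 5 and Bernoulli's inequality,

$$\mathbb E\,\mathrm{OPT}_P\ge\frac{(K-n)^4}{242K^3}\ge\frac{K-4n}{242}.$$

Lemma 3 gives $n\le2\,\mathbb E\,\mathrm{OPT}_P$, so

$$K\le250\;\mathbb E\,\mathrm{OPT}_P. \tag{12}$$

Combine (1), (11) and (12). ∎

**Corollary 1.** *For random thresholds, the expected cost of $S$ is at most $1500$ times the expected optimum for WTSS with any costs satisfying $t\le c\le d$. The same holds for TSS on regular graphs.*

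**Proof.** For such costs the optimum is at least $\mathrm{OPT}_P$, and $S$ costs at most $\mathrm{vol}(S)$. On a regular graph, unit costs are proportional to degrees. ∎

Changing $t(v)$ changes $\mathrm{OPT}_P$, and also the least volume of a target set, by at most $d(v)$. By the Efron–Stein inequality both have variance at most $\sum_vd(v)^2$. So whenever $\sum_vd(v)^2=o(n^2)$, we have $\mathrm{OPT}_W\le1501\,\mathrm{OPT}_P$ with probability $1-o(1)$.

The constant gap also survives any bias toward high thresholds, in the following sense.

**Corollary 2.** *Suppose that the thresholds are independent and that, for each $v$, $\Pr[t(v)=j]$ is nondecreasing in $j\in\{1,\dots,d(v)\}$. Then $\mathbb E\,\mathrm{OPT}_W\le1502\,\mathbb E\,\mathrm{OPT}_P$.*

**Proof.** Let $t_0$ be uniformly random thresholds. Couple them with $t$, independently at each vertex, so that $\Pr[t(v)\ne t_0(v)]$ equals the total variation distance $\varepsilon_v$. Run the algorithm on $t_0$ and add all vertices at which the two thresholds differ. This gives a target set for $t$ of expected volume at most

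$$1500\,\mathbb E\,\mathrm{OPT}_P(t_0)+\sum_v\varepsilon_vd(v).$$

The function $j\mapsto j/d(v)-\Pr[t(v)\le j]$ is concave, vanishes at $0$ and at $d(v)$, and has maximum $\varepsilon_v$. So $t$ stochastically dominates $t_0$, which gives $\mathbb E\,\mathrm{OPT}_P(t_0)\le\mathbb E\,\mathrm{OPT}_P(t)$. Summing this function over $j$ gives $\mathbb E\,t(v)-\mathbb E\,t_0(v)\ge\varepsilon_vd(v)/2$. Lemma 3 with $B=V$ then yields $\sum_v\varepsilon_vd(v)\le2\,\mathbb E\,\mathrm{OPT}_P(t)$. ∎

### 4.1 A random walk formula

Let $\gamma(v)$ be the probability that the first vertex visited twice by a simple random walk from $v$ is $v$ itself. Put $\Lambda(G)=\sum_vd(v)\gamma(v)$.

**Theorem 5.** *For every graph with random thresholds,*

$$\Lambda(G)/750\le\mathbb E\,\mathrm{OPT}_P\le\mathbb E\,\mathrm{OPT}_W\le144\,\Lambda(G).$$

**Proof.** By (11) and (12), it suffices to show that $K\le24\Lambda$ and $\Lambda\le3K$. Let $C$ range over the directed simple cycles of $G$, counting each edge as one cycle of length two. Then

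$$\Lambda=\sum_x\sum_{C\ni x}\ \prod_{u\in C\setminus\{x\}}\frac1{d(u)}. \tag{13}$$

The cycles of length two contribute exactly $n$, so $\Lambda\ge n$.

*Proof that $K\le24\Lambda$.* Up to its first repetition, a killed walk from $v$ consists of a possibly empty tail followed by a cycle $C$. Since $\kappa(v)p(v)\le1$, the walks with empty tail contribute at most $\Lambda$ to $Q$.

Now fix $C$ and the vertex $x$ at which it is entered. The nonempty tails, weighted by $\kappa$ at their start, have total weight at most $\sum_{u\in\Gamma(x)}(R\kappa)(u)=d(x)$. The cycle has weight at most $\prod_{u\in C}1/d(u)$. So these walks also contribute at most $\Lambda$, and $Q\le2\Lambda$.

Lemma 5 gives $11Q\ge(K-n)^2/K\ge K-2n$. Hence $K\le24\Lambda$.

*Proof that $\Lambda\le3K$.* Since $d(u)p(u)=1-\kappa(u)p(u)$, we have

$$1\le\prod_{u\in C\setminus\{x\}}d(u)p(u)+\sum_{y\in C\setminus\{x\}}\kappa(y)p(y).$$

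Multiply each term of (13) by this inequality. The products contribute at most $\sum_xW(x,x)=T$, so

$$\Lambda\le T+\sum_y\frac{\kappa(y)p(y)}{d(y)}\,I_y,\qquad I_y=\sum_{x\ne y}\ \sum_{C\ni x,y}\ \prod_{u\in C\setminus\{x,y\}}\frac1{d(u)} .$$

It remains to show that $I_y\le2d(y)^2$, which gives $\Lambda\le T+2K$.

Let every vertex point to an independent uniformly chosen neighbor. A directed cycle through $y$ and $x$ corresponds to an ordered pair of internally disjoint paths from $y$ to $x$. Its term in $I_y$ is the probability that all interior vertices point along these paths toward $x$.

Fix the two vertices that follow $y$ on the paths, in one of $d(y)^2$ ways, and follow the pointers from each of them. Call $x$ a *meeting point* if both orbits reach $x$ and their parts before the first visit to $x$ are disjoint. It suffices to show that there are at most two meeting points.

Let $x_1$ be the first vertex of the first orbit that lies on the second, and define $x_2$ symmetrically. Suppose that $x\notin\{x_1,x_2\}$ is a meeting point. Each $x_i$ precedes $x$ on one orbit, so it must follow $x$ on the other. Hence $x$, $x_1$ and $x_2$ lie on one cycle of pointers. Both orbits then pass through the predecessor of $x$ on that cycle before reaching $x$, a contradiction. ∎

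### 4.2 Complete graphs

The next bounds depend only on the degrees. For comparison, the guarantee $\sum_v c(v)t(v)/(d(v)+1)$ of [2, 7] has expectation $|E|$ for degree costs and $n/2$ for unit costs.

**Theorem 6.** *For every graph with random thresholds, SEED with $\kappa(v)=\sqrt{d(v)}$ satisfies*

$$\mathbb E\,\mathrm{vol}(S)\le7\sum_v\sqrt{d(v)},\qquad\mathbb E|S|\le7\sum_v\frac1{\sqrt{d(v)}} .$$

*On complete graphs no algorithm improves either bound by more than a constant factor.*

**Proof.** By (4), $\ell_\kappa(v)\le\sum_{u\in\Gamma(v)}d(u)^{-1/2}$. Hence $\sum_v\ell_\kappa(v)\le\sum_u\sqrt{d(u)}$. The inequality of arithmetic and geometric means also gives

$$\sum_v\frac{\ell_\kappa(v)}{d(v)}\le\sum_v\sum_{u\in\Gamma(v)}\Big(\tfrac23d(v)^{-3/2}+\tfrac13d(u)^{-3/2}\Big)=\sum_vd(v)^{-1/2}.$$

Both bounds now follow from Theorem 3.

In a complete graph of degree $d$,

$$\gamma(v)=\frac1d\sum_{j=0}^{d-1}\prod_{i=1}^{j}\Big(1-\frac id\Big)=\Theta(d^{-1/2}).$$

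Theorem 5 gives $\mathbb E\,\mathrm{OPT}_P=\Theta(n^{3/2})$. By (1), every way of choosing a target set has expected volume $\Omega(n^{3/2})$ and expected size $\Omega(\sqrt n)$. ∎

### 4.3 Graphs of large girth

On graphs that look locally like trees, one test at the top of each interval is essentially enough, and the constant is small.

**Theorem 7.** *Let $G$ have maximum degree $\Delta$ and girth greater than $2h+1$, where $h\ge2$. For random thresholds,*

$$\frac{\mathbb E\,\mathrm{OPT}_W}{\mathbb E\,\mathrm{OPT}_P}\le2+2\Delta\Big(1-\frac1\Delta\Big)^{h-1}.$$

**Proof.** Seed every vertex with $t(v)=d(v)$, at expected cost $n$, and let the process run.

Fix a vertex $v$. Its ball of radius $h$ is a tree, which we root at $v$. Say that every vertex at depth $h$ *resists*. Say that a vertex $u$ at smaller depth resists if $d(u)-t(u)$ lies between $1$ and the number of its resisting children.

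A vertex $u$ that stays inactive has $d(u)-t(u)\ge1$ and at least $d(u)-t(u)+1$ inactive neighbors. By induction from depth $h$, every inactive vertex of the ball resists.

For $u$ at depth less than $h$, the probability of resisting is at most the expected number of resisting children divided by $d(u)$. A vertex other than the root has $d(u)-1$ children. So $v$ resists with probability at most $(1-1/\Delta)^{h-1}$.

Seeding all vertices that remain inactive therefore adds at most $\Delta n(1-1/\Delta)^{h-1}$ to the expected cost. Finally, $\mathbb E\,\mathrm{OPT}_P\ge n/2$ by Lemma 3. ∎
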